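\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\err}{\mathcal E}
\newcommand{\ov}{\mathcal L}
\newcommand{\HH}{\mathcal H}
\newcommand{\A}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\newcommand{\bH}{\mathbf H}
\newcommand{\chic}{\chi_{c^*}}
\newcommand{\hi}{\Theta_{\rm hi}}
\newcommand{\lo}{\Theta_{\rm lo}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Sample Complexity and Training Time of Wide Neural Networks,\\ Uniformly in Depth and Image Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic question about a neural architecture is how much data and how much training it needs. For very wide and deep networks, Xiao, Pennington and Schoenholz approached it through two proxies: the condition number of the Neural Tangent Kernel (NTK) and the size of the mean predictor on a fixed training set. In this work we study the test error itself. For local polynomial targets on random images, we determine the sample complexity and the training time up to constants that depend on neither the depth nor the number $d$ of pixels. The result covers the ordered, critical and chaotic phases, for Fully Connected Networks (FCNs) and for Convolutional Neural Networks (CNNs) with and without pooling. An interaction of $r$ nearby pixels needs order $d^r\rho$ samples for an FCN, $d\rho$ for a CNN without pooling, and $\rho$ with pooling. The factor $\rho$ is bounded, linear or exponential in the depth, according to the phase. Thus a deep CNN without pooling keeps its whole advantage over an FCN. We also show that only critical CNNs learn long-range interactions from polynomially many samples, and we find the exact limits of the two original proxies.
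\end{abstract}

\section{Introduction}

The performance of a deep network depends strongly on its architecture, its depth and the scale of its initial weights. The infinite-width limit is one of the few settings where this dependence can be calculated. There, gradient descent becomes kernel regression with the NTK \citep{jacot,lee}, and the kernel obeys a recursion in depth with an ordered phase, a chaotic phase and a critical line between them \citep{poole,schoenholz}.

\citet{xps} linearized this recursion to obtain the large-depth behavior of the spectrum of the NTK and of the mean predictor. They treated FCNs, CNNs with a flattening readout (CNN-F) and CNNs with global average pooling (CNN-P). They concluded that ordered networks are hard to train but can generalize, that chaotic networks are easy to train but cannot generalize, and that CNN-F behaves almost like FCN.

Their analysis fixes the data while the depth grows, and its estimates of the mean predictor are upper bounds. It therefore does not say whether a predictor that stays away from zero is accurate, or whether more data can make up for a predictor that decays. The role of the nonuniform Fourier modes of a CNN was left as an open problem. We address these questions through the following contributions.

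\begin{itemize}
\item {\bf Generalization.} We find the number of samples that is necessary and sufficient for small test error, up to constants, jointly in depth and image size (Theorem~\ref{thm:main} and Table~\ref{tab}).
\item {\bf Trainability.} The same theorem gives the training time. A chaotic network that has enough data to generalize is exponentially ill-conditioned and exponentially slow to learn.
\item {\bf Exact limits.} On a fixed training set we identify the leading data-dependent term of every eigenvalue and of the mean predictor, with no invertibility assumption (Theorem~\ref{thm:fixed}).
\item {\bf Convolutions.} CNN-F and FCN remain different at all large depths. An interaction between pixels at distance $R$ costs a CNN exponentially many samples in $R$ at every depth off the critical line, and polynomially many on it (Theorem~\ref{thm:range}).
\end{itemize}

\begin{table}[t]
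\centering
\begin{tabular}{lllll}
\toprule
 & & Ordered $\chi_1<1$ & Critical $\chi_1=1$ & Chaotic $\chi_1>1$\\
\midrule
Samples $m_*$ & FCN & $d^r$ & $d^r\,l$ & $d^r(\chi_1/\chic)^l/l$\\
 & CNN-F & $d$ & $d\,l$ & $d\,(\chi_1/\chic)^l/l$\\
 & CNN-P & $1$ & $l$ & $(\chi_1/\chic)^l/l$\\
\midrule
Time $t_*$ & FCN & $d^r\chi_1^{-l}/l$ & $d^r\,l$ & $d^r\chic^{-l}/l$\\
 & CNN-F, CNN-P & $d\,\chi_1^{-l}/l$ & $d\,l$ & $d\,\chic^{-l}/l$\\
\bottomrule
\end{tabular}
\caption{{\bf The cost of learning an interaction of $r$ nearby pixels at depth $l$, on images with $d$ pixels.} Every entry is necessary and sufficient up to factors independent of $l$ and $d$.}
\label{tab}
\end{table}

\section{Related Work}

Several works sharpen the large-depth limit on fixed data. \citet{hayou} obtain exact convergence rates for the kernel entries, including a logarithmic correction at criticality. Their critical CNN results assume that the first-layer covariance does not depend on position. \citet{terjek} bound the spectrum for critical ReLU-type FCNs; see also \citet{starnaud}. \citet{radha} find a rescaled limiting kernel for bias-free FCNs with centered activations. This is the closest precursor of Theorem~\ref{thm:fixed}. They also prove consistency of the resulting classifier for special activations, sending the depth to infinity first.

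At fixed depth, powers of $d$ like those in Table~\ref{tab} are familiar. \citet{ghorbani} obtain $d^r$ for dot-product kernels, \citet{mei} obtain the factor $d$ saved by shift invariance, and \citet{misiak} treat one convolutional layer with pooling. \citet{xiao22} characterizes the test error of CNNs of any fixed depth, with non-overlapping filters of growing size. \citet{geifman}, whose input model we use, identify the eigenfunctions of deep convolutional kernels and bound the eigenvalues with depth-dependent constants. See also \citet{bietti}, \citet{cagnetta} and, for general equivariant algorithms, \citet{li}. To our knowledge, matching bounds for these three architectures that are uniform in both depth and image size are new.

We borrow several ideas. \citet{liang} view compositional kernels as generating functions of branching processes, and our Lemma~\ref{lem:pos} starts from a spatial form of the monotone ratio lemma for such processes \citep{athreya}. Our lower bound uses the ``learnability'' of \citet{simon} and refines their rank argument. That the high-degree part of a kernel acts as a ridge penalty is well known \citep{bartlett}.

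\section{Background}\label{sec:background}

Pixels are indexed by $G=(\mathbb Z/k\mathbb Z)^2$, so $d=k^2$. An image $x\in(\mathbb S^{n-1})^G$ has $n\ge2$ channels, and its shift by $v\in G$ is $(x^v)_\alpha=x_{\alpha+v}$. For two images let $z_\alpha=\langle x_\alpha,x'_\alpha\rangle$. We write $\avg$ for the mean over $G$.

The activation $\phi$ is $\operatorname{erf}$ or $\tanh$, and the weight and bias variances $\sigma_w^2,\sigma_b^2$ are positive. Following \citet{xps}, we scale the inputs so that all pre-activations have the fixed-point variance $q^*$. We divide all kernels by $q^*$. The correlation map is
\[
\psi(u)=\big(\sigma_w^2\,\E[\phi(Z)\phi(Z')]+\sigma_b^2\big)/q^*,
\]
where $Z,Z'$ are centered Gaussians with variance $q^*$ and correlation $u$. By the Hermite expansion \citep{daniely}, $\psi$ is a power series with nonnegative coefficients and is not a polynomial. It satisfies $\psi(1)=1$, $\psi(0)=\sigma_b^2/q^*>0$, $\psi'(0)>0$ and $\psi'''(1)<\infty$. The iterates $a_l=\psi^{\circ l}(0)$ increase to the smallest fixed point $c^*\in(0,1]$. Put $\chi_1=\psi'(1)$ and $\chic=\psi'(c^*)$. If $\chi_1\le1$ then $c^*=1$. If $\chi_1>1$ then $c^*<1$ and $\chic<1$.

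For a CNN with stride one and circular padding, let $\A$ average a function on $G$ over a centered square window of side $2w+1$, where $w\ge1$. For an FCN, let $\A$ average over all of $G$. The covariance and the NTK at each pixel satisfy \citep{jacot,arora,xps}
\begin{equation}\label{eq:rec}
\begin{gathered}
c^{(1)}=\theta^{(1)}=a_1+(1-a_1)\A z,\\
c^{(l+1)}=\A\,\psi(c^{(l)}),\qquad
\theta^{(l+1)}=c^{(l+1)}+\A\big(\psi'(c^{(l)})\,\theta^{(l)}\big),
\end{gathered}
\end{equation}
with products taken pixelwise. The NTK of FCN and of CNN-F is $\Theta^{(l)}=\avg\theta^{(l)}$. The NTK of CNN-P is $d^{-1}\sum_v\Theta^{(l)}_{\text{CNN-F}}(x,x'^v)$.

Let $K$ be the NTK matrix of a training set $X=(x_1,\dots,x_m)$ with labels $Y$. Gradient flow with learning rate $\eta$ has mean output
\begin{equation}\label{eq:flow}
\hat f_t(x)=\Theta^{(l)}(x,X)F_t(K)Y,\qquad F_t(\lambda)=(1-e^{-\eta t\lambda})/\lambda,\quad F_t(0)=0.
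\end{equation}
At $t=\infty$ this is $P(\Theta^{(l)})Y$, where $P$ is the mean predictor.

\section{Metrics for Trainability and Generalization}\label{sec:metrics}

We measure both notions by one quantity. Draw $x_1,\dots,x_m$ independently and uniformly, let $Y_i=f(x_i)$ with $\|f\|_2=1$, and define the test error
\[
\err(m,t)=\E\|f-\hat f_t\|_2^2 .
\]
The zero predictor has error $1$. We set $\eta=1/\E\lambda_{\max}(K)$. This is the scale of the largest stable step size, so $t$ plays the role of the number of gradient steps. Our main targets are shift-invariant interactions of $r\ge1$ pixels:
\begin{equation}\label{eq:target}
f=\frac1{\sqrt d}\sum_{v\in G}h_{S+v},\qquad h_S(x)=\prod_{\alpha\in S}\sqrt n\,x_{\alpha,1},\qquad S\subset\mathbb Z^2,\quad |S|=r.
\end{equation}

The answers are expressed through scalars that all three architectures share. On a constant field $z=u\one$, the recursion \eqref{eq:rec} does not involve $\A$. Let $b_l$ and $p_l$ be the values of $\theta^{(l)}$ at $u=0$ and $u=1$. Let $g_l$ and $s_l$ be the derivatives of $c^{(l)}$ and $\theta^{(l)}$ at $u=0$. Put $\Delta_l=p_l-b_l$, and let
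\[
\delta_l=\Delta_l\quad\text{(FCN, CNN-F)},\qquad \delta_l=\Delta_l/d\quad\text{(CNN-P)}.
\]
We call $b_l$ the baseline, $s_l$ the signal and $\delta_l$ the diagonal excess. Lemma~\ref{lem:scalar} gives their orders:
\begin{equation}\label{eq:orders}
\begin{array}{l|cccc}
 & g_l & b_l & s_l & \Delta_l\\\hline
\text{ordered} & \chi_1^l & 1 & l\chi_1^l & l\chi_1^l\\
\text{critical} & l^{-2} & l & 1 & l\\
\text{chaotic} & \chic^l & 1 & l\chic^l & \chi_1^l
\end{array}
\end{equation}
Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, may depend on $\phi,\sigma_w,\sigma_b,n,w$ and $S$. They never depend on $l,d,m,t$. There are two exceptions: in Theorem~\ref{thm:fixed} they may depend on the images, and in Theorem~\ref{thm:range} they do not depend on $S$.

\section{A Toy Example: One Feature}

Consider the kernel $b+\mu f(x)f(x')+\delta 1_{x=x'}$ with $b\ge\mu$. Suppose $f$ has mean $0$ and mean square $1$ on the training set. Then $\lambda_{\max}=mb+\delta$, and away from the training set
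\[
\hat f_t=\frac{m\mu}{m\mu+\delta}\Big(1-\exp\Big(-t\,\frac{m\mu+\delta}{mb+\delta}\Big)\Big)f .
\]
Learning takes about $\delta/\mu$ samples and $b/\mu$ steps. We will prove the same rule for the NTK. The difficulty is that the NTK has infinitely many other features, whose total weight can be exponentially larger than the signal.

\section{Large-Depth Asymptotics of the NTK and the Test Error}

We state the results here and prove them in the appendix.

\subsection{A Fixed Training Set}

For $z\in[-1,1]^G$ define
\begin{equation}\label{eq:H}
H_l(z)=\frac{\avg c^{(l)}(z)-a_l}{g_l},\qquad H(z)=\lim_{l\to\infty}H_l(z).
\end{equation}
We show that the limit is finite for $z\ne\one$, and also for $z=\one$ in the ordered phase. In the other two phases we set $H(\one)=0$ instead. This defines a kernel $H(x,x')$, which for CNN-P we replace by $d^{-1}\sum_vH(x,x'^v)$. Let $\bH=H(X,X)$, and let $\lambda^H_1\ge\dots\ge\lambda^H_{m-1}$ be the eigenvalues of its compression to $\one^\perp$. Put $\tilde\delta_l=0$ in the ordered phase and $\tilde\delta_l=\delta_l$ otherwise.

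\begin{theorem}\label{thm:fixed}
Fix distinct images $x,x_1,\dots,x_m$ with $m\ge2$. For CNN-P assume that all their $(m+1)d$ shifts are distinct. As $l\to\infty$, the eigenvalues of $K$ are
\[
\lambda_{\max}=mb_l+\tilde\delta_l+s_l\big(\one^T\bH\one/m+o(1)\big)
\quad\text{and}\quad \tilde\delta_l+s_l\big(\lambda^H_i+o(1)\big),\quad 1\le i<m .
\]
\begin{enumerate}
\item[(a)] In the ordered phase $\bH$ is positive definite. Hence the condition number satisfies $\kappa\sim mb_l/(s_l\lambda^H_{m-1})\asymp\chi_1^{-l}/l$. Moreover $P(\Theta^{(l)})Y\to\xi_0+H(x,X)\xi$, where $(\xi_0,\xi)$ is the unique solution of $\xi_0\one+\bH\xi=Y$, $\one^T\xi=0$.
\item[(b)] In the other two phases, if $\one^TY=0$, then
\[
(\delta_l/s_l)\,P(\Theta^{(l)})Y\to H(x,X)Y-\omega\,\one^T\bH Y .
\]
In the chaotic phase $\omega=0$. On the critical line $\omega=1/(m+2)$ for FCN and CNN-F, and $\omega=d/(md+2)$ for CNN-P.
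\end{enumerate}
\end{theorem}

\subsection{A Growing Training Set}

Let $\bar\mu=s_l/\binom dr$ for FCN and $\bar\mu=s_l/d$ for both CNNs. Define
\[
m_*=\delta_l/\bar\mu,\qquad t_*=b_l/\bar\mu .
\]
By \eqref{eq:orders}, these have the orders in Table~\ref{tab}. The following is our main result.

\begin{theorem}\label{thm:main}
Fix $\sigma_w,\sigma_b>0$ and a target \eqref{eq:target}. There are $C,l_0,k_0$ such that for FCN, CNN-F and CNN-P, and for all $l\ge l_0$, $k\ge k_0$, $m\ge2$ and $t\in[1,\infty]$,
\begin{equation}\label{eq:main}
1-C\min\Big\{\frac m{m_*},\frac t{t_*}\Big\}\ \le\ \err(m,t)\ \le\ C\Big(\frac{m_*}m+\frac{t_*}t\Big).
\end{equation}
Furthermore, if $\err(m,t)\le1/2$, then $\E[1/\kappa]\le C/t_*$.
\end{theorem}

No relation among $l,d,m,t$ is assumed. Almost nothing is learned until $m$ is of order $m_*$ and $t$ is of order $t_*$, and large constant multiples of these suffice for any fixed accuracy.

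\begin{corollary}\label{cor}
Let $h$ be a fixed polynomial in finitely many pixels, and suppose $f(x)=d^{-1/2}\sum_vh(x^v)$ has mean zero and unit norm for large $k$. Then \eqref{eq:main} holds for CNN-F and CNN-P, with constants depending on $h$.
\end{corollary}

\paragraph{The chaotic phase.} The sample size must grow exponentially with the depth. Although $\kappa\to1$ on any fixed training set, $\kappa$ is exponentially large whenever the training set is big enough for generalization. This proves a quantitative form of the conflict between conditioning and generalization suggested by \citet{xps}.

\paragraph{The ordered phase.} The sample complexity stays bounded as the depth grows. This confirms, for these targets, the expectation that ordered networks generalize whenever they can be trained. The cost of depth is paid entirely in time.

\paragraph{The critical line.} Both costs are linear in the depth. This is the only case in which the training time is not exponential.

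\subsection{The Effect of Convolutions}

By Table~\ref{tab}, CNN-F saves a factor $d^{r-1}$ over FCN in both samples and time, however deep the networks are. Pooling saves a further factor $d$ in samples and at most a constant factor in time.

The linearized recursion damps all nonuniform Fourier modes, which suggests that CNN-F should approach FCN \citep{xiao18,xps}. However, the nonlinearity transfers products of these modes into the uniform mode before they decay. The quadratic part of $H_l$ is
\begin{equation}\label{eq:quad}
\frac12\sum_{j<l}\frac{\psi''(a_j)\,g_j}{\psi'(a_j)}\,\avg\big[(\A^jz)^2\big].
\end{equation}
The weights are summable, so the first layers keep a fixed share at every depth. This preference for nearby pixels has a price, which depends sharply on the phase.

\begin{theorem}\label{thm:range}
Consider CNN-F or CNN-P and the target \eqref{eq:target} with $S=\{(0,0),(R,0)\}$. There are $c,C,R_0>0$ such that the following holds for $R_0\le R<k/2$, $m\ge2$ and $t\in[1,\infty]$.
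\begin{enumerate}
\item[(a)] If $\chi_1\ne1$ and $m\le e^{cR}$, then $\err(m,t)\ge1-e^{-cR}$ at every depth.
\item[(b)] If $\chi_1=1$ and $l=4R^2$, then $\err(m,t)\le CR^{14}(N/m+d/t)$, where $N=d$ for CNN-F and $N=1$ for CNN-P.
\end{enumerate}
\end{theorem}

We have not optimized the exponent $14$. An FCN is invariant under permutations of the pixels, so at a suitable fixed depth it learns this target from $O(d^2)$ samples for every $R$. When $R\asymp k$, a non-critical CNN of any depth needs $e^{c\sqrt d}$ samples.

\section{Conclusion and Future Work}

The baseline, the signal and the diagonal excess of the NTK determine the sample complexity and the training time of three architectures in three phases, uniformly in depth and image size. Our test error bounds assume infinite width, noiseless labels and independent uniform pixels. It would be valuable to extend them to correlated pixels and to label noise, and to find the best exponent in Theorem~\ref{thm:range}(b).

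\appendix

\section{Signal Propagation}

\subsection{The Scalar Recursion}

For $u\in[0,1]$ put $u_j=\psi^{\circ(j-1)}(u)$, and define
\[
\vartheta_1(u)=u,\qquad \vartheta_{j+1}(u)=u_{j+1}+\psi'(u_j)\vartheta_j(u).
\]
This is the NTK as a function of a constant first-layer correlation. Thus $b_l=\vartheta_l(a_1)$, $p_l=\vartheta_l(1)=\sum_{j=0}^{l-1}\chi_1^j$ and $s_l=(1-a_1)\vartheta_l'(a_1)$. Convexity gives $s_l\le\Delta_l$. Differentiating the recursion gives $g_1=s_1=1-a_1$ and
\begin{equation}\label{eq:D}
g_{l+1}=\psi'(a_l)g_l,\qquad
\frac{s_{l+1}}{g_{l+1}}-\frac{s_l}{g_l}=D_l:=1+\frac{\psi''(a_l)\,b_l}{\psi'(a_l)}\asymp b_l .
\end{equation}

\begin{lemma}\label{lem:scalar}
The orders \eqref{eq:orders} hold, and $b_l\sim l/3$ on the critical line. There is $\gamma\ge0$ such that for all $l\ge1$ and $u\in[0,1)$,
\begin{equation}\label{eq:growth}
\psi^{\circ l}(u)-\psi^{\circ l}(0)\lesssim g_l(1-u)^{-\gamma},\qquad
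\vartheta_l(u)-\vartheta_l(0)\lesssim s_l(1-u)^{-\gamma}.
\end{equation}
In the ordered phase one may take $\gamma=0$ and include $u=1$.
\end{lemma}

\begin{proof}
\emph{Off the critical line.} Since $\psi'\le\chic<1$ on $[0,c^*]$, we have $0\le c^*-a_l\le\chic^l$. Hence $g_l\asymp\chic^l$ and $a_1\le b_l\le(1-\chic)^{-1}$. Then \eqref{eq:D} gives $s_l\asymp l\chic^l$.

In the ordered phase let $\bar u=1$ and $J=0$. In the chaotic phase fix $\bar u\in(c^*,1)$ with $\psi'(\bar u)<1$. By convexity, on $[\bar u,1]$ the map $\psi$ multiplies the distance to $1$ by at least $(1-\psi(\bar u))/(1-\bar u)>1$. So an orbit starting in $[0,u]$ enters $[0,\bar u]$ within $J\lesssim1+\log\frac1{1-u}$ steps. In both phases $\psi$ is a contraction of $[0,\bar u]$, so the orbit then approaches $c^*$ geometrically. Along any such orbit,
\[
\prod_{i\le j<l}\psi'(u_j)\lesssim C^J\chic^{\,l-i}\qquad(1\le i\le l).
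\]
Writing $u_j'$ for the derivative in the starting point, we get $u_j'\lesssim C^J\chic^j$ and $\vartheta_j\lesssim C^J$. The identity
$\vartheta'_{j+1}=\psi'(u_j)\vartheta_j'+u'_{j+1}+\psi''(u_j)u_j'\vartheta_j$
then gives $\vartheta_l'\lesssim C^{3J}l\chic^l$. Integrating over $[0,u]$ proves \eqref{eq:growth}. In the ordered phase it follows that $s_l\le\Delta_l\lesssim s_l$. In the chaotic phase $\Delta_l\asymp\chi_1^l$, because $b_l$ is bounded.

\emph{On the critical line.} Let $\epsilon_l=1-a_l$ and $\beta=\psi''(1)/2$. Then $\epsilon_{l+1}=\epsilon_l-\beta\epsilon_l^2+O(\epsilon_l^3)$, so $1/\epsilon_l=\beta l+O(\log l)$. Therefore $\psi'(a_l)=1-2/l+O(l^{-2}\log l)$, and $l^2g_l$ has a positive limit. It follows that $b_l=g_l\sum_{j\le l}a_j/g_j\sim l/3$ and $\Delta_l\sim2l/3$. By \eqref{eq:D}, $s_l\asymp1$.

Given $u$, choose $J\lesssim(1-u)^{-1}$ with $a_J\ge u$. Then $\psi^{\circ l}(u)-\psi^{\circ l}(0)\le a_{l+J}-a_l\lesssim Jl^{-2}$. The sequences $\vartheta_l(a_J)$ and $\vartheta_{l+J}(0)$ obey the same recursion in $l$, and the second is at least as large at $l=1$. Also $\vartheta_{j+1}\le1+\vartheta_j$. So $\vartheta_l(u)\le\vartheta_{l+J}(0)\le\vartheta_l(0)+J$.
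\end{proof}

We use without comment the consequences $g_{l+1}\asymp g_l$, $s_{l+1}\asymp s_l$, $\sum_lg_l<\infty$ and $s_l/b_l\to0$.

\subsection{Positivity}

By \eqref{eq:rec}, the entries of $\tilde c^{(l)}=c^{(l)}-a_l$ and $\tilde\theta^{(l)}=\theta^{(l)}-b_l$ are power series in $z$ with nonnegative coefficients and no constant term. They converge absolutely on $[-1,1]^G$. We write $\succeq$ for the coefficientwise order, $[z^\nu]$ for a coefficient, and $z^B=\prod_{\beta\in B}z_\beta$ for a set $B$. Every monomial $z^\nu$ is a positive semidefinite (PSD) kernel. So $\succeq$ implies the PSD order, before and after pooling.

Taylor expansion at $a_l$ gives
\begin{align}
\tilde c^{(l+1)}&=\A\sum_{i\ge1}\frac{\psi^{(i)}(a_l)}{i!}\big(\tilde c^{(l)}\big)^i,\label{eq:ct}\\
\frac{\avg\tilde\theta^{(l+1)}}{g_{l+1}}-\frac{\avg\tilde\theta^{(l)}}{g_l}&=H_{l+1}+(D_l-1)H_l+\frac{\avg E_l}{g_{l+1}},\label{eq:tt}
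\end{align}
where
\[
E_l=b_l\big(\psi'(c^{(l)})-\psi'(a_l)-\psi''(a_l)\tilde c^{(l)}\big)+\big(\psi'(c^{(l)})-\psi'(a_l)\big)\tilde\theta^{(l)}\succeq0 .
\]
The linear part of $\tilde c^{(l)}$ is $g_l\A^lz$. Taking quadratic parts in \eqref{eq:ct} and averaging proves \eqref{eq:quad}.

\begin{lemma}\label{lem:pos}
We have $H_{l+1}\succeq H_l$, and $\avg\tilde\theta^{(l)}\succeq c\,s_lH_{\lfloor l/2\rfloor}$ for $l\ge2$. For every finitely supported multi-index $\nu\ne0$ on $\mathbb Z^2$ there are $j$ and $c_\nu>0$, independent of $d$, such that $[z^\nu]H_{j+1}\ge c_\nu/d$ for CNNs and $[z^\nu]H_{j+1}\ge c_\nu/d^{|\nu|}$ for FCNs.
\end{lemma}

\begin{proof}
The term $i=1$ of \eqref{eq:ct} gives $H_{l+1}\succeq H_l$. So the right side of \eqref{eq:tt} is $\succeq D_lH_l$. Sum these increments, and note that $\sum_{\lfloor l/2\rfloor\le j<l}D_j\asymp s_l/g_l$ by \eqref{eq:orders} and \eqref{eq:D}. This gives the second claim.

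For the last claim keep only the term $i=|\nu|$ of \eqref{eq:ct}. We have $\psi^{(i)}(a_j)>0$, since $a_j>0$ and $\psi$ is not a polynomial. Thus $H_{j+1}\succeq c_{j,i}\avg[(\A^jz)^i]$ with $c_{j,i}>0$. For an FCN take $j=1$. For a CNN choose $j$ so that $[-jw,jw]^2$ contains the support of $\nu$, and keep only the pixel $0$ in the average.
\end{proof}

\subsection{Expansion at an Intermediate Layer}

Fix $j\le l$ and treat the entries of $c^{(j)}$ and $\theta^{(j)}/p_j$ as free variables. Their actual values lie in $[-1,1]$. Running \eqref{eq:rec} from layer $j$ gives
\begin{equation}\label{eq:expand}
\theta^{(l)}_0=W_\emptyset+\sum_\zeta W_\zeta\,\zeta,\qquad W_\zeta\ge0 .
\end{equation}
Here $\zeta$ ranges over monomials of degree $|\zeta|\ge1$ in these variables. Each has at most one factor from $\theta^{(j)}/p_j$, because the recursion is affine in $\theta$. Set all variables equal to $u$. Since $p_j\ge1$, induction on $l$ bounds the resulting series coefficientwise by $p_j\vartheta_{l-j+1}(u)$. By \eqref{eq:growth}, with constants depending on $j$,
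\begin{equation}\label{eq:weights}
\sum_\zeta W_\zeta u^{|\zeta|}\lesssim s_l(1-u)^{-\gamma},\qquad\text{and hence}\qquad
\sum_\zeta W_\zeta|\zeta|^{-\gamma-1}\lesssim s_l .
\end{equation}
For the second bound, take $u=1-1/(2M)$ to get $\sum_{|\zeta|\le M}W_\zeta\lesssim s_lM^\gamma$, and sum over dyadic ranges of $|\zeta|$.

\section{The Spectrum and the Mean Predictor: Proof of Theorem~\ref{thm:fixed}}

\paragraph{The entries.} Fix $z$ with some $z_\beta\ne1$, and take $j=k$. Each series $c^{(j)}_\alpha$ has coefficient sum $1$, a positive constant term and a positive coefficient of $z_\beta$. Therefore $|c^{(j)}_\alpha(z)|<1$. Choose $u\in[\frac12,1)$ larger than these numbers and than $a_j$. Then $|\zeta(z)|$ and $|\zeta(0)|$ are at most $2u^{|\zeta|}$. By \eqref{eq:expand}, \eqref{eq:weights} and translation, $\tilde\theta^{(l)}(z)=O(s_l)$. Expanding $c^{(l)}$ in the entries of $c^{(j)}$ gives in the same way
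\[
|\tilde c_\alpha^{(l)}(z)|\le2\big(\psi^{\circ(l-j)}(u)-\psi^{\circ(l-j)}(0)\big)=O(g_l).
\]
In the ordered phase both bounds also hold at $z=\one$, by Lemma~\ref{lem:scalar}.

Taylor's theorem now gives $H_{l+1}(z)-H_l(z)=O(g_l)$, which is summable. So the limit \eqref{eq:H} exists. Also $E_l/g_{l+1}=O(b_lg_l+s_l)=o(D_l)$. The increment in \eqref{eq:tt} is therefore $D_l(H(z)+o(1))$. By \eqref{eq:D} and the Stolz--Ces\`aro theorem, $\avg\tilde\theta^{(l)}(z)/s_l\to H(z)$. For all three architectures and any two of the given images $x',x''$, this reads
\begin{equation}\label{eq:entries}
\Theta^{(l)}(x',x'')=b_l+\tilde\delta_l1_{x'=x''}+s_l\big(H(x',x'')+o(1)\big).
\end{equation}
Since $s_l/b_l\to0$, first-order perturbation of the symmetric matrix $\one\one^T$ gives the eigenvalues.

\paragraph{The ordered phase.} By Lemma~\ref{lem:pos} and $H(\one)<\infty$, the function $H$ is an absolutely convergent series in which every $z^\nu$ with $\nu\ne0$ has a positive coefficient. Suppose $\iint H\,d\pi\,d\pi=0$ for a finitely supported signed measure $\pi$, with $H$ unpooled. Then $\pi$ annihilates every nonconstant monomial in the coordinates of the image. It also annihilates $1=\|x_\alpha\|^2$, so $\pi=0$. Apply this to combinations of point masses at the $x_i$, or, for CNN-P, of uniform measures on their disjoint orbits. It follows that $\bH$ is positive definite.

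Put $\xi=s_lK^{-1}Y$ and $\xi_0=b_l\one^TK^{-1}Y$. By \eqref{eq:entries},
\[
\xi_0\one+(\bH+o(1))\xi=Y,\qquad \one^T\xi=(s_l/b_l)\xi_0,
\]
and the prediction is $\xi_0+(H(x,X)+o(1))\xi$. The limiting linear system is nonsingular because $\bH$ is positive definite. This proves (a).

\paragraph{The critical line and the chaotic phase.} Here $s_l/\delta_l\to0$. We have $KY=\delta_lY+O(s_l)$ and $\|K^{-1}\|=O(1/\delta_l)$, so $\delta_lK^{-1}Y\to Y$. Multiplying $KK^{-1}Y=Y$ by $\one^T$ gives
\[
(mb_l+\delta_l)\,\one^TK^{-1}Y=-s_l\one^T(\bH+o(1))K^{-1}Y .
\]
Substitute this into the prediction $b_l\one^TK^{-1}Y+s_l(H(x,X)+o(1))K^{-1}Y$. We obtain (b) with $\omega=\lim b_l/(mb_l+\delta_l)$, and Lemma~\ref{lem:scalar} gives the stated values. \qed

\section{Flattening and Pooling on Random Images}

Call a random pair $(x,x')$ \emph{admissible} if $x$ is uniform and $x'$ is either an independent copy or a shift $x^v$ with $v\ne0$. For such a pair, every $B\subset G$ contains at least $|B|/3$ pixels $\beta$ whose correlations $z_\beta$ are independent. Indeed, each pair $\{\beta,\beta+v\}$ meets at most two others, so a greedy choice finds $|B|/3$ disjoint ones. Each $z_\beta$ is distributed as a coordinate of a uniform point on $\mathbb S^{n-1}$. In particular $\E z_\beta^2=1/n$ and $\Pr(|z_\beta|\ge1-\epsilon)\lesssim\sqrt\epsilon$.

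\begin{lemma}\label{lem:avg}
Let $\zeta(x,x')$ be a bounded function of $(z_\beta)_{\beta\in B}$ whose $L^2$ norm is at most $\epsilon$ for every admissible pair. Let $\zeta_0$ be its mean for independent images, and put
\[
\zeta_F(x,x')=\frac1d\sum_v\zeta(x^v,x'^v),\qquad \zeta_P(x,x')=\frac1{d^2}\sum_{v,v'}\zeta(x^v,x'^{v'}).
\]
For independent uniform $x,x'$, and with absolute constants,
\[
\|\zeta_F(x,x')-\zeta_0\|_2\lesssim\frac{|B|\epsilon}{\sqrt d},\quad
\|\zeta_P(x,x')-\zeta_0\|_2\lesssim\frac{|B|^2\epsilon}{d},\quad
\Big\|\zeta_P(x,x)-\zeta_0-\frac{\zeta(\one)-\zeta_0}d\Big\|_2\lesssim\frac{|B|^3\epsilon}d .
\]
\end{lemma}

\begin{proof}
By rotation invariance, $\zeta-\zeta_0$ integrates to zero over the pixels in $B$ of either argument, whatever the other argument is. Write $v\sim v'$ if $B+v$ meets $B+v'$. Each $v$ is related to at most $|B|^2$ shifts. Expand the squares. Every term has expectation at most $4\epsilon^2$ in absolute value, so it suffices to count the terms with nonzero expectation.

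In the first sum the two shifts must be related, which leaves at most $d|B|^2$ terms. In the second, the two shifts of $x$ must be related, and so must those of $x'$. This leaves at most $d^2|B|^4$ terms. In the third, the summands with $v=v'$ give exactly $(\zeta(\one)-\zeta_0)/d$. The square of the rest is indexed by four shifts of $x$, and a term has mean zero if one of them is unrelated to the other three. A graph on four vertices with no isolated vertex has a spanning forest with at most two components and at most three edges. This leaves $O(d^2|B|^6)$ terms.
\end{proof}

From now on write $\Theta=\Theta^{(l)}$. The number $\mu_0=\E_{x'}\Theta(x,x')$ does not depend on $x$. So the constant function is an eigenfunction, and $\Theta^\circ=\Theta-\mu_0$ is PSD. Put
\[
N=\tbinom dr\ \text{(FCN)},\qquad N=d\ \text{(CNN-F)},\qquad N=1\ \text{(CNN-P)}.
\]
Since $s_l\le\Delta_l$, we have $N\bar\mu\le\delta_l$ in each case.

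\begin{lemma}\label{lem:moments}
For $l$ and $k$ larger than constants, $\Theta$ is a sum $\lo+\hi$ of continuous PSD kernels with the following properties. The kernel $\lo$ has rank $O(N)$ and annihilates every $h_{S'}$ with $|S'|=r$. For CNNs it is constant. For independent uniform $x,x'$,
\begin{equation}\label{eq:moments}
\|\hi(x,x')\|_2\lesssim\sqrt N\bar\mu,\qquad
\|\hi(x,x)-\delta_l\|_2+\|\Theta^\circ(x,x)-\delta_l\|_2\lesssim N\bar\mu .
\end{equation}
Moreover $mb_l\le\lambda_{\max}(K)$ always, and $\E\lambda_{\max}(K)\lesssim mb_l+\delta_l$. The constants depend on $S$ only through $r$.
\end{lemma}

\begin{proof}
\emph{CNNs.} Fix $j$ such that $J=\lfloor(2jw+1)^2/3\rfloor\ge4(\gamma+4)$, and let $k>2jw$ and $l\ge j$. For $\beta\in\alpha+[-jw,jw]^2$, the coefficient of $z_\beta$ in $c^{(j)}_\alpha$ is at least $c_j=g_j(2w+1)^{-2j}$. All coefficients sum to $1$, so
\[
|c^{(j)}_\alpha|\le1-c_j(1-|z_\beta|).
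\]
For an admissible pair, $J$ of these $z_\beta$ are independent. Hence $\Pr(|c^{(j)}_\alpha|\ge1-\epsilon)\lesssim\epsilon^{J/2}$, and so $\E|c^{(j)}_\alpha|^q\lesssim(1+q)^{-J/2}$ for $q\ge0$. By H\"older's inequality, each monomial in \eqref{eq:expand} satisfies
\[
\|\zeta\|_2\le\max_\alpha\big(\E|c^{(j)}_\alpha|^{2|\zeta|-2}\big)^{1/2}\lesssim|\zeta|^{-\gamma-4}.
\]
It involves at most $(2jw+1)^2|\zeta|$ pixels.

The kernel is $W_\emptyset+\sum W_\zeta\zeta_F$ for CNN-F and $W_\emptyset+\sum W_\zeta\zeta_P$ for CNN-P. By \eqref{eq:weights}, both $\mu_0$ and $b_l$ are $W_\emptyset+O(s_l)$, so $p_l-\mu_0=\Delta_l+O(s_l)$. Apply Lemma~\ref{lem:avg} to each $\zeta$ and sum using \eqref{eq:weights}. This gives
\begin{align*}
\text{CNN-F:}\quad&\|\Theta^\circ(x,x')\|_2\lesssim s_l/\sqrt d, &&|\Theta^\circ(x,x)-\Delta_l|\lesssim s_l,\\
\text{CNN-P:}\quad&\|\Theta^\circ(x,x')\|_2\lesssim s_l/d, &&\|\Theta^\circ(x,x)-\Delta_l/d\|_2\lesssim s_l/d .
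\end{align*}
So we may take $\lo=\mu_0$ and $\hi=\Theta^\circ$.

\emph{FCN.} Let $\bar z=\avg z$. Then $\Theta=b_l+\sum_{M\ge1}W_M\bar z^M$ with $W_M\ge0$, and \eqref{eq:growth} gives $\sum_MW_Mu^M\lesssim s_l(1-u)^{-\gamma}$. Let $\hi=\sum_{M\ge r}W_M\bar z^M$. The remainder $\lo$ is a polynomial of degree less than $r$ in each image. It therefore has rank $O(d^{r-1})$ and annihilates $h_{S'}$. Treating $|\bar z|\le\frac12$ and $|\bar z|>\frac12$ separately, we get
\[
|\hi|\lesssim s_l|\bar z|^r(1-|\bar z|)^{-\gamma}.
\]
Hoeffding's inequality gives $\E\bar z^{4r}\lesssim d^{-2r}$. Fix an integer $d_0>8\gamma$ and let $d\ge d_0$. We have $1-|\bar z|\ge\avg(1-|z|)$, which is the average of the means of $1-|z_\alpha|$ over all sets of $d_0$ pixels. Each such mean is below $\epsilon$ with probability $O(\epsilon^{d_0/2})$. By Jensen's inequality, $\E(1-|\bar z|)^{-4\gamma}\lesssim1$. Cauchy--Schwarz now gives $\|\hi(x,x')\|_2\lesssim s_ld^{-r/2}$.

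The same bound with $r=1$ gives $|\mu_0-b_l|\lesssim s_l$ and $\|\Theta^\circ(x,x')\|_2\lesssim s_l$. Also $\sum_{M<r}W_M\lesssim s_l$. So both $\hi(x,x)$ and $\Theta^\circ(x,x)$ equal $\Delta_l+O(s_l)$.

\emph{The top eigenvalue.} The kernel $\Theta-b_l$ is PSD, so $\lambda_{\max}\ge mb_l$. In all three cases, each entry of $K-\mu_0\one\one^T-\delta_lI$ has $L^2$ norm $O(s_l)$. Bounding this matrix by its Frobenius norm gives $\E\lambda_{\max}\le m\mu_0+\delta_l+O(ms_l)\lesssim mb_l+\delta_l$.
\end{proof}

\section{The Test Error}

For a target $f$ of unit norm, define the overlap $\ov=\E\langle\hat f_t,f\rangle$. Expanding the square shows that $\err\ge1-2\ov$. If $f$ is an eigenfunction of $\Theta$ with eigenvalue $\mu$, then
\begin{equation}\label{eq:overlap}
\langle\hat f_t,f\rangle=\mu\,Y^TF_t(K)Y\in[0,1],
\end{equation}
because $K-\mu YY^T$ is PSD by Mercer's theorem and $F_t(\lambda)\le1/\lambda$.

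\subsection{Two-Sided Bounds from Second Moments}

The next proposition needs no bound on the smallest eigenvalue of $K$. It uses only the properties in Lemma~\ref{lem:moments} and averages over $N$ targets.

\begin{proposition}\label{prop}
In the setting of Lemma~\ref{lem:moments}, let $f_1,\dots,f_N$ be orthonormal eigenfunctions of $\Theta$ with mean zero and common eigenvalue $\mu>0$, all annihilated by $\lo$. Let $\bar\ov$ and $\bar\err$ be their average overlap and average test error. Then $\mu\lesssim\bar\mu$, and for $m\ge2$ and $t\in[1,\infty]$,
\[
\bar\ov\lesssim\min\Big\{\frac m{m_*},\frac t{t_*}\Big\},\qquad
\bar\err\lesssim\Big(\frac{\bar\mu}\mu\Big)^3\Big(\frac{m_*}m+\frac{t_*}t\Big).
\]
The constants depend only on those of Lemma~\ref{lem:moments}.
\end{proposition}

\begin{proof}
Write $\delta=\delta_l$. The $f_a$ are eigenfunctions of $\hi$ with eigenvalue $\mu$. So $N\mu^2\le\|\hi(x,x')\|_2^2$, which gives $\mu\lesssim\bar\mu$.

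\emph{The overlap.} Since $F_t\le\eta t$ and $\eta\le1/(mb_l)$, equation \eqref{eq:overlap} gives $\bar\ov\le\mu\eta tm\lesssim t/t_*$.

Let $K_{\rm hi}=\hi(X,X)$ and $K_f=\mu\sum_af_a(X)f_a(X)^T$. In the PSD order, $K_f\le K_{\rm hi}\le K$. Let $\Pi$ be the spectral projection of $K$ onto the eigenvalues below $\delta/2$. By Weyl's inequality, $K_{\rm hi}$ has at least $\rank\Pi$ eigenvalues below $\delta/2$. Hence $\rank\Pi\le4\|K_{\rm hi}-\delta I\|_F^2/\delta^2$. Also
\[
\tr\big(F_t(K)K_f\big)\le\tr\big(\Pi F_t(K)K\big)+\frac2\delta\tr K_f\le\rank\Pi+\frac2\delta\tr K_f .
\]
The left side has expectation $N\bar\ov$. By \eqref{eq:moments} and $N\bar\mu\le\delta$,
\[
\bar\ov\lesssim\frac{m^2N\bar\mu^2+mN^2\bar\mu^2}{N\delta^2}+\frac{m\mu}\delta\lesssim\Big(\frac m{m_*}\Big)^2+\frac m{m_*}.
\]
Together with $\bar\ov\le1$, this gives $\bar\ov\lesssim m/m_*$.

\emph{The residual of an eigenfunction.} Let $\HH$ be the reproducing kernel Hilbert space of $\Theta$. Let $e_j$ be $L^2$-orthonormal eigenfunctions for all the positive eigenvalues $\mu_j$, chosen to include $e_0=1$ and the $f_a$. Recall that $\langle g,e_j\rangle=\mu_j\langle g,e_j\rangle_\HH$ for $g\in\HH$. Define $\Phi:\mathbb R^m\to\HH$ by $\Phi\xi=\sum_i\xi_i\Theta(\cdot,x_i)$, and let $Q=\exp(-\eta t\Phi\Phi^*)$, understood as a limit if $t=\infty$. Then $Q$ is a self-adjoint contraction of $\HH$ with $\|Q\Phi\|^2\le1/(\eta t)$. By \eqref{eq:flow}, $f-\hat f_t=Qf$ for $f\in\HH$. We claim that
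\begin{equation}\label{eq:resid}
\mu_j^2\,\E\|Qe_j\|_\HH^2\lesssim\frac{\E[(1+e_j(x)^2)\,\Theta^\circ(x,x)]}m+\frac1{\eta tm}.
\end{equation}
Note that $\Theta^\circ(\cdot,x)$ has mean zero in $\HH$ and squared norm $\Theta^\circ(x,x)$. For $j\ne0$ and $i\le m'=\lfloor m/2\rfloor$, put
\[
Z_i=\tfrac12\big(e_j(x_{2i})-e_j(x_{2i-1})\big)\big(\Theta(\cdot,x_{2i})-\Theta(\cdot,x_{2i-1})\big).
\]
The constant $\mu_0$ cancels in the last factor. The $Z_i$ are independent, with mean $\mu_je_j$ and $\E\|Z_i\|^2_\HH\le2\E[(1+e_j^2)\Theta^\circ(x,x)]$. Their average is $\Phi\xi$ for a vector with $\E\|\xi\|^2=1/m'$. For $j=0$ take $\xi=\one/m$. Then $\Phi\xi$ has mean $\mu_0e_0$ and variance $\E\Theta^\circ(x,x)/m$. In both cases \eqref{eq:resid} follows from
\[
\mu_j\|Qe_j\|_\HH\le\|\mu_je_j-\Phi\xi\|_\HH+\|Q\Phi\|\,\|\xi\| .
\]

\emph{From $\HH$ to $L^2$.} Let $V$ consist of the indices of the $f_a$ and all $j$ with $\mu_j>\bar\mu$. By Weyl's inequality,
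\[
|V|\le N+\rank\lo+\|\hi(x,x')\|_2^2/\bar\mu^2\lesssim N .
\]
Split the $L^2$ norm according to $V$ and use the self-adjointness of $Q$:
\begin{align}
\sum_a\|Qf_a\|_2^2
&\le\bar\mu\sum_a\|Qf_a\|_\HH^2+\sum_{j\in V}\mu_j^2\sum_a\langle f_a,Qe_j\rangle_\HH^2\notag\\
&\le\bar\mu\sum_a\|Qf_a\|_\HH^2+\frac1\mu\sum_{j\in V}\mu_j^2\|Qe_j\|_\HH^2
\ \lesssim\ \frac{\bar\mu}{\mu^2}\sum_{j\in V}\mu_j^2\|Qe_j\|_\HH^2 .\label{eq:dual}
\end{align}
The second step is Bessel's inequality for the $\HH$-orthonormal family $\sqrt\mu f_a$.

It remains to sum \eqref{eq:resid} over $V$. By \eqref{eq:moments}, $\E\Theta^\circ(x,x)\lesssim\delta$. Let $U=\sum_{j\in V\setminus\{0\}}e_j^2$. Mercer's theorem gives $U(x)\lesssim\Theta^\circ(x,x)/\mu$. At each $x$, either $\Theta^\circ(x,x)\le2\delta$ or $\Theta^\circ(x,x)\le2(\Theta^\circ(x,x)-\delta)$. Therefore
\[
\E[U(x)\Theta^\circ(x,x)]\lesssim\delta|V|+N^2\bar\mu^2/\mu\lesssim N\delta\,\bar\mu/\mu .
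\]
Lemma~\ref{lem:moments} and $t\ge1$ give $1/(\eta tm)\lesssim b_l/t+\delta/m$. Inserting these bounds into \eqref{eq:resid} and \eqref{eq:dual}, we obtain
\[
\bar\err\lesssim\frac{\bar\mu}{\mu^2}\Big(\frac{\bar\mu}\mu\frac\delta m+\frac{b_l}t\Big)\lesssim\Big(\frac{\bar\mu}\mu\Big)^3\Big(\frac{m_*}m+\frac{t_*}t\Big).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

Take $k$ large enough that $S$ embeds in $G$ with $d$ distinct translates. Then $\|f\|_2=1$. By rotation invariance, $h_S$ is an eigenfunction of each kernel $z^\nu$, with eigenvalue $\E[z^\nu z^S]\ge0$. For FCN and CNN-F it is therefore an eigenfunction of $\Theta$, with eigenvalue
\begin{equation}\label{eq:mu}
\mu=\E\big[z^S\avg\theta^{(l)}\big]\ge n^{-r}\,[z^S]\avg\theta^{(l)}\ge c\,s_l\,[z^S]H_{\lfloor l/2\rfloor}.
\end{equation}
All its translates have the same eigenvalue. Since $f$ is shift invariant, it is an eigenfunction of the CNN-P kernel with the same eigenvalue as for CNN-F. By Lemma~\ref{lem:pos}, $\mu\gtrsim\bar\mu$ for $l\ge l_0$.

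For CNN-P, apply Proposition~\ref{prop} to $f$ alone. For CNN-F, apply it to the $d$ translates of $h_S$. For FCN, apply it to all $h_{S'}$ with $|S'|=r$.

In the last two cases we must identify $\bar\ov$ and $\bar\err$ with the overlap and error of $f$. Both are quadratic forms in the target, and they are invariant under every symmetry of the kernel and the input law. Negating a single pixel is such a symmetry. Negating a pixel that lies in exactly one of $S'$ and $S''$ shows that the cross term of $h_{S'}$ and $h_{S''}$ vanishes when $S'\ne S''$. The diagonal terms are all equal, by shifts for CNN-F and by permutations for FCN. So $\ov=\bar\ov$ and $\err=\bar\err$, and \eqref{eq:main} follows.

Finally, $K-\mu_0\one\one^T$ is PSD, agrees with $K$ as a form on $\one^\perp$, and has expected trace $O(m\delta_l)$. Hence $\E\lambda_{\min}(K)\lesssim\delta_l$, and
\[
\E[1/\kappa]\lesssim\frac{\delta_l}{mb_l}=\frac{m_*}{m\,t_*}.
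\]
If $\err\le1/2$, then $m\gtrsim m_*$ by \eqref{eq:main}. \qed

\subsection{Proof of Corollary~\ref{cor}}

Expand $h$ in products of spherical harmonics and merge the terms that are translates of one another. Then $f=\sum_i\xi_if_i$, where the finitely many coefficients $\xi_i$ do not depend on $k$. Each $f_i$ is the normalized sum of the shifts of one product, whose degrees form a multi-index $\nu_i\ne0$.

By the Funk--Hecke formula, this product is an eigenfunction of every $z^\nu$. The eigenvalue is nonnegative, and for $\nu=\nu_i$ it is a positive constant. So Lemma~\ref{lem:pos} gives $f_i$ an eigenvalue $\mu_i\gtrsim\bar\mu$. Distinct translates of the product lie in inequivalent irreducible representations of $O(n)^G$, so for CNN-F their cross terms vanish by Schur's lemma. As in Sec.~\ref{sec:proofmain}, the bounds of Proposition~\ref{prop} therefore hold for each $f_i$, and $\mu_i\asymp\bar\mu$.

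The upper bound for $f$ follows from the triangle inequality. For the lower bound, Cauchy--Schwarz for the PSD matrix $F_t(K)$ gives
\[
\langle\hat f_t,f\rangle=\sum_{i,i'}\xi_i\xi_{i'}\mu_i\,f_i(X)^TF_t(K)f_{i'}(X)\lesssim\sum_i\mu_i\,f_i(X)^TF_t(K)f_i(X).
\]
The expectation of the right side is the sum of the overlaps of the $f_i$. \qed

\section{Long-Range Interactions: Proof of Theorem~\ref{thm:range}}

Let $v=(R,0)$. Since $R<k/2$, the set $S=\{0,v\}$ has $d$ distinct translates. So \eqref{eq:mu} and the reduction to Proposition~\ref{prop} in Sec.~\ref{sec:proofmain} apply, with constants independent of $R$. Let $1_\beta$ be the indicator of the pixel $\beta$, and put
\[
\pi_j=\avg\big[(\A^j1_0)(\A^j1_v)\big].
\]
Then $d\pi_j$ is the probability that the walk on $G$ with steps uniform on $[-w,w]^2$ goes from $0$ to $v$ in $2j$ steps. In particular $\pi_j\le1/d$, and $\pi_j=0$ if $2jw<R$.

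If $2lw<R$, no monomial of $\avg\theta^{(l)}$ contains both $z_0$ and $z_v$. Then $\mu=0$, and $\err\ge1$ by \eqref{eq:overlap}. In (a) we may thus assume $\mu>0$ and $l\ge R/(2w)$.

\subsection{Chaotic Phase}

Proposition~\ref{prop} gives $\ov\lesssim m/m_*\lesssim m\,l(\chic/\chi_1)^l\lesssim me^{-c'R}$ for some $c'>0$. This proves (a) with $c=c'/3$.

\subsection{Ordered Phase}

\paragraph{The eigenvalue of the target is small.} Only monomials that contain both $z_0$ and $z_v$ contribute to $\mu$. Hence $\mu\le V_l$, where
\[
U_j=\partial_{z_0}\partial_{z_v}\avg c^{(j)}(\one),\qquad V_j=\partial_{z_0}\partial_{z_v}\avg\theta^{(j)}(\one).
\]
At $z=\one$ we have $c^{(j)}=1$ and $\theta^{(j)}=p_j\lesssim1$. Differentiating \eqref{eq:rec} once gives $\partial_{z_\beta}c^{(j)}\lesssim\chi_1^j\A^j1_\beta$ and $\partial_{z_\beta}\theta^{(j)}\lesssim j\chi_1^j\A^j1_\beta$. Differentiating twice gives $U_1=V_1=0$ and
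\[
U_{j+1}\le\chi_1U_j+C\chi_1^{2j}\pi_j,\qquad
V_{j+1}\le\chi_1V_j+C\big(U_j+U_{j+1}+j\chi_1^{2j}\pi_j\big).
\]
We have $\sum_jj\chi_1^j\pi_j\lesssim e^{-c_1R}/d$ for some $c_1>0$. So $U_j\lesssim\chi_1^je^{-c_1R}/d$, and
\begin{equation}\label{eq:small}
\mu\le V_l\lesssim l\chi_1^le^{-c_1R}/d\asymp s_le^{-c_1R}/d .
\end{equation}

\paragraph{Full squares have larger weight.} Let $B_i=\{0,\dots,2^i-1\}^2$ and $l_i=2^{i+1}-1$. For $2^i<k$, let $\omega_i=[z^{B_i}]\tilde c^{(l_i)}_0$. By \eqref{eq:ct} there is a constant $\epsilon\in(0,1)$ such that, for all $j$,
\[
\tilde c^{(j+1)}_\alpha\succeq\epsilon\,\tilde c^{(j)}_\beta\quad\text{if }\|\alpha-\beta\|_\infty\le1,
\qquad\text{and}\qquad \tilde c^{(j+1)}_0\succeq\epsilon\big(\tilde c^{(j)}_0\big)^4 .
\]
The square $B_{i+1}$ is the disjoint union of the four translates of $B_i$ by $\{0,2^i\}^2$. Apply the first inequality $2^{i+1}-1$ times for each translate, and then the second inequality once. This gives $\omega_{i+1}\ge\epsilon\,(\epsilon^{2^{i+1}}\omega_i)^4$. So $4^{-i}\log(1/\omega_i)$ increases by at most $O(2^{-i})$ at each step, and $\omega_i\ge e^{-C_1|B_i|}$ for a constant $C_1$.

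Let $\epsilon_0=c_1/(2C_1)$, and choose $B=B_i$ with $\epsilon_0R/4<|B|\le\epsilon_0R$. For large $R$ we have $2^i<k$ and $l_i\le\lfloor l/2\rfloor$. Put $\zeta=z^B$. Lemma~\ref{lem:pos}, shift invariance and $g_{l_i}\le1$ give
\[
\avg\theta^{(l)}\succeq\lambda\,\zeta_F,\qquad \lambda=c\,s_le^{-c_1R/2}.
\]
So in the PSD order, the kernel dominates $\lambda\zeta_F$ for CNN-F and $\lambda\zeta_P$ for CNN-P.

\paragraph{These squares act as a ridge.} We have $\zeta_0=0$ and $\zeta(\one)=1$, and $\|\zeta\|_2\le2^{-|B|/6}$ for admissible pairs. By Lemma~\ref{lem:avg}, the Gram matrices of $\zeta_F$ and of $d\zeta_P$ differ from $I$ by entries of $L^2$ norm $O(|B|^32^{-|B|/6})$. Apply Markov's inequality to the squared Frobenius norm. For some $c_2>0$, outside an event of probability $O(m^2e^{-c_2R})$, we get $\lambda_{\min}(K)\ge\lambda/(2d)$. By \eqref{eq:overlap} and \eqref{eq:small},
\[
\ov\lesssim m^2e^{-c_2R}+\frac{\mu d}\lambda\,\E\|Y\|^2\lesssim m^2e^{-c_2R}+me^{-c_1R/2}.
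\]
This proves (a) for a small enough $c$.

\subsection{Critical Line}

The local central limit theorem \citep[Chapter 2]{lawler} states that the corresponding walk on $\mathbb Z^2$ is at $v$ after $i$ steps with probability $(2\pi\sigma^2i)^{-1}e^{-\|v\|^2/(2\sigma^2i)}+o(1/i)$, uniformly in $v$. Here $\sigma^2=w(w+1)/3$. Passing to the torus can only increase this probability. So $\pi_j\gtrsim1/(dj)$ for $j\ge R^2$, once $R$ is large. By \eqref{eq:quad},
\[
[z_0z_v]H_{2R^2}\gtrsim\sum_{R^2\le j<2R^2}g_j\pi_j\gtrsim\frac1{dR^4}.
\]
For $l=4R^2$, equation \eqref{eq:mu} then gives $\bar\mu/\mu\lesssim R^4$. At this depth $m_*\asymp NR^2$ and $t_*\asymp dR^2$. Proposition~\ref{prop} proves (b). \qed

\end{document}
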